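\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newtheorem{theorem}{Theorem}[section]
\title{A direct proof of the truncation dimension bounds\\ for multilevel Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(f\) be a square-integrable function on \([0,1]^d\), \(d\ge2\), with unit variance and truncation dimension \(d_t\). \citet{K21} showed that a multilevel Monte Carlo estimator integrates \(f\) with variance at most \(\epsilon^2\) in \(O(d+\ln(d)d_t\epsilon^{-2})\) expected time, provided that redrawing the first \(m\) arguments and recomputing \(f\) takes \(O(m)\) expected time. I give a simpler proof: after cancellation, the error of the estimator is a sum of orthogonal terms. This yields the variance exactly, and lowers the constant in the variance bound from \(16\) to \(8\), which is optimal for this estimator. I also give a short proof of Kahal\'e's lower bound for a class of multilevel estimators.
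\end{abstract}

\section{Introduction}
Many simulation problems amount to computing \(E(f(U))\), where \(U\) is uniform on \([0,1]^d\) and \(f\) is square-integrable. If a sample of \(f(U)\) costs time of order \(d\), plain Monte Carlo needs time of order \(d+d\var(f(U))\epsilon^{-2}\) to reach variance \(\epsilon^2\). One can hope to do better when \(f\) depends mostly on its first arguments. \citet{CMO97} and \citet{O03} quantify this property through the ANOVA decomposition, and the latter defines the truncation dimension \(d_t\) used here.

The multilevel Monte Carlo method (MLMC) of \citet{H98} and \citet{G08} combines many samples of cheap approximations with few samples of expensive ones. \citet{HMNR10} and \citet{BG14} study multilevel algorithms on weighted Hilbert spaces, with approximations obtained by freezing some of the variables. \citet{K20} bounds the performance of a different method, randomized dimension reduction, in terms of \(d_t\). \citet{K21} constructs an MLMC estimator that freezes the last variables at a random point. His main theorem shows that, under a linear cost condition, it reaches variance \(\epsilon^2\) in \(O(d+\ln(d)d_t\var(f(U))\epsilon^{-2})\) expected time.

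The only earlier proof of this theorem that I know is the original one. It conditions on the random point and bounds the variance by a sum over levels. It then bounds each level by a tail sum of ANOVA variances (Proposition~2.1 there), uses monotonicity to compare a dyadic sum of tails with the sum of all tails, and expresses the latter through \(d_t\) (Proposition~2.3 there). The proof in Section~\ref{se:upper} needs none of these steps, and no lemma. It substitutes the ANOVA decomposition into the estimator and observes that the terms that do not cancel are centered and orthogonal. The mean and the exact variance are read off from this one identity, and a geometric series gives the bound. Section~\ref{se:lower} proves the lower bound of \citet{K21} by applying the Cauchy--Schwarz inequality to each ANOVA component. Section~\ref{se:examples} examines the sharpness of the bounds.

The estimator, the two bounds and the running time calculation are due to \citet{K21}. Analysing a randomized quadrature rule component by component is an established idea: see the ANOVA invariance lemma of \citet[Lemma~2.1]{BG14}. The second of the two cancellations in Section~\ref{se:upper} occurs in the proof of their Lemma~2.8. Orthogonality is checked by the classical argument behind the ANOVA decomposition \citep{H48,S01}, which \citet[Theorem~2]{O13} applies to points that share some of their coordinates. The contribution of this paper is the orthogonal expansion~\eqref{eq:expansion} of Kahal\'e's estimator and the resulting proof, together with the short proof of the lower bound.

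\section{Preliminaries}
\subsection{The ANOVA decomposition}
Throughout, \(d\ge2\), the function \(f\) is square-integrable, \(\var(f(U))>0\), and \(Y\) denotes a subset of \(\{1,\dots,d\}\). The ANOVA decomposition \citep{S01} is the unique way of writing
\begin{equation}\label{eq:anova}
f=\sum_Y f_Y
\end{equation}
so that each \(f_Y(u)\) is a square-integrable function of the arguments \(u_i\), \(i\in Y\), with zero integral in each one of these arguments. In particular, \(f_\emptyset=E(f(U))\). These statements hold up to null sets, which is enough because functions will only be evaluated at uniformly distributed points. With \(\sigma_Y^2:=\var(f_Y(U))\), the truncation dimension is defined by
\begin{equation}\label{eq:dt}
d_t\var(f(U))=\sum_{Y\ne\emptyset}\max(Y)\,\sigma_Y^2 .
\end{equation}
Section~\ref{se:upper} uses only these definitions. Section~\ref{se:lower} also uses the standard identity \(\var(f(U))=\sum_{Y\neq\emptyset}\sigma_Y^2\), valid for every square-integrable function \citep{S01}.

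\subsection{Time to reach a given variance}
Consider an unbiased estimator \(\psi\) with finite positive variance and expected running time \(\tau\). Bringing the variance down to \(\epsilon^2\) by averaging independent runs of \(\psi\) takes expected time
\begin{equation}\label{eq:T}
T(\psi,\epsilon):=\tau\lceil\var(\psi)\epsilon^{-2}\rceil .
\end{equation}

\section{The MLMC algorithm}\label{se:upper}
The estimator of \citet{K21} has \(L=\lceil\log_2(d)\rceil\) levels. Put \(m_l=2^l-1\) for \(0\le l<L\), and \(m_L=d\). Level \(l\in\{1,\dots,L\}\) has \(n_l=\lceil(d/L)2^{-l}\rceil\) samples and introduces the block of coordinates
\[
B_l:=\{m_{l-1}+1,\dots,m_l\},
\]
whose least element is \(2^{l-1}\). Set \(h_0:=0\) and
\[
h_l(u,u'):=f(u_1,\dots,u_{m_l},u'_{m_l+1},\dots,u'_d),\qquad 1\le l\le L.
\]
Given independent copies \(U'\) and \(U^{l,j}\) of \(U\), the estimator is
\begin{equation}\label{eq:estimator}
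\tilde\phi:=\sum_{l=1}^L\frac1{n_l}\sum_{j=1}^{n_l}\bigl(h_l(U^{l,j},U')-h_{l-1}(U^{l,j},U')\bigr).
\end{equation}

Time is counted as in \citet{K21}. After \(U'\) has been drawn and \(f(U')\) computed, drawing \(U_1,\dots,U_{m_l}\) and computing \(h_l(U,U')\) takes expected time \(\tilde t_l\), with \(\tilde t_0=0\). Drawing \(U'\) and computing \(f(U')\) takes expected time \(\tilde t_L\). The expected running time \(\tilde T\) of \(\tilde\phi\) is therefore at most \(\tilde t_L+\sum_{l=1}^L n_l(\tilde t_l+\tilde t_{l-1})\).

Theorem~\ref{th:upper} contains every assertion of \citet[Theorem~3.1]{K21}. It adds the equality in~\eqref{eq:variance}, and has \(8\) where the original has \(16\).

\begin{theorem}\label{th:upper}
The estimator \(\tilde\phi\) satisfies
\begin{equation}\label{eq:mean}
E(\tilde\phi)=E(\tilde\phi|U')=E(f(U)),\qquad \var(\tilde\phi)=E(\var(\tilde\phi|U')),
\end{equation}
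and
\begin{equation}\label{eq:variance}
\var(\tilde\phi)=\sum_{Y\ne\emptyset}\sigma_Y^2\sum_{l:\,Y\cap B_l\ne\emptyset}\frac{1+{\bf1}\{\min(Y)\le m_{l-1}\}}{n_l}
\le 8\,\frac{\lceil\log_2(d)\rceil}{d}\,d_t\var(f(U)).
\end{equation}
If there is a constant \(\tilde c\) with \(\tilde t_l\le\tilde c\,m_l\) for \(1\le l\le L\), then \(\tilde T\le9\tilde cd\) and, for every \(\epsilon>0\),
\begin{equation}\label{eq:time}
T(\tilde\phi,\epsilon)=O\bigl(d+\ln(d)\,d_t\var(f(U))\epsilon^{-2}\bigr),
\end{equation}
where the implied constant depends only on \(\tilde c\).
\end{theorem}

\begin{proof}
Let \(V^{l,j}\) (resp.\ \(W^{l,j}\)) be the point \(U'\) with its first \(m_l\) (resp.\ \(m_{l-1}\)) coordinates replaced by those of \(U^{l,j}\). Substitute \eqref{eq:anova} into \eqref{eq:estimator}. Two kinds of terms cancel. First, for \(1\le l<L\), a term of \(h_l\) with \(Y\cap\{1,\dots,m_l\}=\emptyset\) equals \(f_Y(U')\), and has total weight \(1\) at level \(l\) and \(-1\) at level \(l+1\). (The only such term of \(h_L\) is \(f_\emptyset\), which stays.) Second, among the other terms of level \(l\), those with \(Y\cap B_l=\emptyset\) come in pairs \(f_Y(V^{l,j})-f_Y(W^{l,j})=0\). This leaves
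\begin{equation}\label{eq:expansion}
\tilde\phi-E(f(U))=\sum_{l=1}^L\frac1{n_l}\sum_{j=1}^{n_l}\ \sum_{Y:\,Y\cap B_l\ne\emptyset}
\Bigl(f_Y(V^{l,j})-{\bf1}\{\min(Y)\le m_{l-1}\}\,f_Y(W^{l,j})\Bigr).
\end{equation}

Each term \(f_Y(\cdot)\) present in \eqref{eq:expansion} has as arguments \(|Y|\) of the independent variables \(U'_i\), \(U^{l,j}_i\), and integrates to zero in each of them. One of its arguments is \(U^{l,j}_{\min(Y)}\), so its mean given \(U'\) is zero. Hence \(E(\tilde\phi|U')\) is the constant \(E(f(U))\), which implies \eqref{eq:mean}.

No two terms have the same set of arguments: this set determines \(Y\) and \((l,j)\), and the arguments of \(f_Y(V^{l,j})\) and \(f_Y(W^{l,j})\) differ at the indices in \(Y\cap B_l\). Given two terms, some variable is thus an argument of exactly one of them. Integrating their product in this variable first shows that they are orthogonal. As \(V^{l,j}\) and \(W^{l,j}\) are uniform, each term has second moment \(\sigma_Y^2\), and Pythagoras' theorem gives the equality in \eqref{eq:variance}. If \(Y\) meets \(B_l\), then \(2^{l-1}\le\max(Y)\). So the coefficient of \(\sigma_Y^2\) is at most
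\[
\frac{2L}{d}\sum_{l\ge1:\;2^l\le2\max(Y)}2^l\le\frac{8L}{d}\max(Y),
\]
and \eqref{eq:dt} gives the inequality in \eqref{eq:variance}.

Finally, if \(\tilde t_l\le\tilde c\,m_l\) for all \(l\), the bounds \(m_l\le2^l\), \(n_l2^l\le d/L+2^l\) and \(2^L<2d\) yield
\[
\tilde T\le\tilde cd+\frac{3\tilde c}{2}\sum_{l=1}^L n_l2^l\le\tilde cd+\frac{3\tilde c}{2}(d+4d)\le9\tilde cd .
\]
By \eqref{eq:T} and \eqref{eq:variance}, \(T(\tilde\phi,\epsilon)\le9\tilde c\,(d+8Ld_t\var(f(U))\epsilon^{-2})\), which proves \eqref{eq:time}.
\end{proof}

\section{The lower bound}\label{se:lower}
In this section, \(L\) and \(n_1,\dots,n_L\) are arbitrary positive integers, and \(0=m_0<m_1<\dots<m_L=d\) are arbitrary integers. Following \citet{K21}, consider approximations \(\phi_0,\dots,\phi_L\) of \(f(U)\) of the following kind.
\begin{description}
\item[Assumption 1 (A1).] Each \(\phi_l\) is a deterministic square-integrable function of \(U_1,\dots,U_{m_l}\). Moreover, \(\phi_0=0\) and \(\phi_L=f(U)\).
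\end{description}
For each \(l\ge1\), average \(n_l\) copies of \(\phi_l-\phi_{l-1}\), all copies at all levels being independent. The sum \(\hat\phi\) of these averages is an unbiased estimator of \(E(f(U))\). Its variance and expected running time are
\[
\var(\hat\phi)=\sum_{l=1}^L\frac{\var(\phi_l-\phi_{l-1})}{n_l}
\qquad\text{and}\qquad
\hat T=\sum_{l=1}^L n_l\hat t_l,
\]
where \(\hat t_l\) is the expected time needed for one copy of \(\phi_l-\phi_{l-1}\).

Theorem~\ref{th:lower} is \citet[Theorem~4.1]{K21}. The original proof rests on an inequality for decreasing sequences (Lemma~4.1 there), which in turn uses a summation by parts lemma from \citet{K20}. Neither is needed below.

\begin{theorem}\label{th:lower}
Suppose that A1 holds and that \(\hat t_l\ge\hat c\,m_l\) for \(1\le l\le L\), where \(\hat c>0\). Then \(\hat T\var(\hat\phi)\ge\hat c\,d_t\var(f(U))\) and, for every \(\epsilon>0\),
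\[
T(\hat\phi,\epsilon)\ge\frac{\hat c}{2}\bigl(d+d_t\var(f(U))\epsilon^{-2}\bigr).
\]
\end{theorem}

\begin{proof}
For \(1\le i\le d\), let \(N_i:=\sum_{l:\,m_l\ge i}n_l\) be the number of draws of the \(i\)-th coordinate. For \(Y\neq\emptyset\), let \(s_{l,Y}\) be the standard deviation of the ANOVA component of \(\phi_l-\phi_{l-1}\) indexed by \(Y\). By uniqueness of the decomposition, these components vanish when \(m_l<\max(Y)\), and their sum over \(l\) is \(f_Y(U)\). The triangle and Cauchy--Schwarz inequalities give
\[
\sigma_Y^2\le\Bigl(\sum_{l:\,m_l\ge\max(Y)}s_{l,Y}\Bigr)^2\le N_{\max(Y)}\sum_{l=1}^L\frac{s_{l,Y}^2}{n_l}.
\]
Since \(\sum_{Y\neq\emptyset} s_{l,Y}^2=\var(\phi_l-\phi_{l-1})\), dividing by \(N_{\max(Y)}\) and summing over \(Y\) yields
\begin{equation}\label{eq:lower}
\sum_{Y\ne\emptyset}\frac{\sigma_Y^2}{N_{\max(Y)}}\le\var(\hat\phi).
\end{equation}
As \(iN_i\le\sum_l n_lm_l\le\hat T/\hat c\), the first claim follows from \eqref{eq:dt}. The second follows from the first, from \(\hat T\ge\hat t_L\ge\hat cd\), and from \eqref{eq:T}, because \(\lceil x\rceil\ge(1+x)/2\) for \(x>0\).
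\end{proof}

\section{Sharpness of the bounds}\label{se:examples}
The two examples of this section are not needed for the preceding proofs.

\subsection{A product example}
The constant \(8\) in \eqref{eq:variance} cannot be replaced by a smaller one valid for all \(d\) and \(f\). Use the notation of Section~\ref{se:upper}. Fix \(k\ge1\), let \(Y=\{1,2,4,\dots,2^{k-1}\}\) and, for \(d\ge2^k\), take \(f(u)=\prod_{i\in Y}(u_i-1/2)\). Then \(f=f_Y\) and \(d_t=2^{k-1}\), and \(Y\) meets exactly the blocks \(B_1,\dots,B_k\). For fixed \(l\), we have \(1/n_l\sim2^lL/d\) as \(d\to\infty\). Hence, by the equality in \eqref{eq:variance},
\[
\frac{\var(\tilde\phi)}{\var(f(U))}=\frac1{n_1}+\sum_{l=2}^k\frac2{n_l}
\sim(2^{k+2}-6)\frac Ld=\Bigl(8-\frac{12}{2^k}\Bigr)\frac Ld\,d_t .
\]
The factor in parentheses is arbitrarily close to \(8\) for large \(k\).

\subsection{An additive example}
For some integrands, no estimator satisfying the hypotheses of Theorem~\ref{th:lower} avoids the factor \(\ln(d)\). Take \(f(u)=\sum_{i=1}^d u_i/i\), and let \(H_d=\sum_{i=1}^d1/i\). The only nonzero variances are \(\sigma_{\{i\}}^2=1/(12i^2)\), so \(d_t\var(f(U))=H_d/12\). Since \(\sum_iN_i=\sum_ln_lm_l\le\hat T/\hat c\), it follows from \eqref{eq:lower} and the Cauchy--Schwarz inequality that
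\[
\hat T\var(\hat\phi)\ge\hat c\Bigl(\sum_{i=1}^dN_i\Bigr)\Bigl(\sum_{i=1}^d\frac{1}{12i^2N_i}\Bigr)
\ge\frac{\hat cH_d^2}{12}\ge\hat c\ln(d)\,d_t\var(f(U)).
\]
A bound of the same order can also be extracted from the proof of \citet[Lemma~4.1]{K21}.

\end{document}
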